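\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pip}{\pi^+}
\newcommand{\pim}{\pi^-}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Staircase Policies and Exact Pricing in the Net-Zero Zone of an Energy Community}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy community under Net Energy Metering schedules EV charging and price-elastic thermostatic loads against random renewable generation. Jeon, Tong, and Zhao showed that the optimal centralized policy has three zones, and solved the two in which the community imports or exports. This paper characterizes the third, net-zero zone. For strictly concave utilities and any number $N$ of households, an optimal decision consists of one price and one \emph{staircase} of charging thresholds indexed by deadline. The remaining demands enter the Bellman equation through $\bar T(\bar T+1)/2$ sums, where $\bar T$ is the longest stay. The description is tight: every staircase is the only optimal one in some community. When price-taking households receive the staircase along with the price, this uniform linear price attains the centralized optimum exactly, balances the budget in every interval, and leaves no coalition better off on its own. For i.i.d.\ households with bounded generation, finitely many job types, and quadratic utilities, and for almost every mean generation profile, a closed-form correction to a deterministic plan has price error and total welfare loss exponentially small in $N$.
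\end{abstract}

\section{Introduction}
We study a community of $N$ households that faces its utility as one customer. Under Net Energy Metering (NEM), imports cost $\pip$ and exports earn $\pim<\pip$. Each household has renewable generation, an electric vehicle (EV) with a charging deadline, and a thermostatically controlled load (TCL) that responds to price. A coordinator seeks internal prices under which the households' own choices maximize total welfare.

The main theorem of Jeon, Tong, and Zhao \cite[Thm.~1]{JTZ} divides aggregate generation into three zones. When generation is scarce, all loads respond to $\pip$, and when it is abundant, they respond to $\pim$. In between lies the net-zero zone, where the theorem says only that total consumption equals generation. The division of that energy among $2N$ loads is left to a Bellman equation in all the household states.

The Threshold Pricing Rule (TPR) of \cite{JTZ} gives up optimality in this zone. It is asymptotically optimal under a light-traffic condition, which makes visits to the zone rare. Our aim is to determine the optimal decision inside the zone and the price that supports it.

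\subsection{Related works}
The closest works are \cite{JTZ} and its companion \cite{JTZ0}, both of which leave the net-zero allocation open. Without deferrable demand the problem is static, and Alahmed and Tong \cite{AT} solve it with a market-clearing price. We use their construction within each interval. That random multipliers can decentralize a convex dynamic program is a classical principle; see \cite{SKX} for power systems. Here we identify the price and the short additional message that households need in order to respond optimally.

In deadline scheduling, Xu, Pan, and Tong \cite{XPT} proved for on/off charging that an EV with less laxity and longer remaining processing time should be served first. Hao, Jin, and Xu \cite{HJX} showed that one charging threshold per deadline is optimal for a charging station. Our staircases combine these two ideas, and our contribution on this point is to determine exactly which threshold vectors are needed. Jin et al.\ \cite{Jin} obtain a complete priority order under the assumptions of their model. No such order exists in the present one.

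Mukhi, Romao, and Abate \cite{MRA} aggregate a fleet with one common deadline and an exogenous price. We use their coordinates within each deadline class. Our marginal-cost recursion extends theirs, and the earlier one of \cite{DLR}, to many deadlines, random arrivals, and an endogenous price.

Our rule for large communities spreads forecast errors over later intervals, as in real-time valley filling \cite{Gan}. Exponentially small gaps under non-degeneracy are known for finite-state restless bandits \cite{GGY}, and fourth-order gaps for smooth certainty-equivalent control \cite{Mess}. Our genericity argument is in the spirit of \cite{DL}.

\subsection{Summary of results and contributions}
First, we extend \cite[Thm.~1]{JTZ} to a description of every household's decision in all three zones (Theorem~\ref{thm:main}). Utilities are strictly concave, and generation and arrivals may be arbitrarily correlated. The $2N$ decisions reduce to a price and a staircase, and the $N$ remaining demands reduce to $\bar T(\bar T+1)/2$ sums. No staircase can be omitted, even in the model of \cite{JTZ} (Theorem~\ref{thm:tight}).

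Second, broadcasting the price and the staircase to price-taking households attains the centralized optimum for every $N$ and every traffic level (Theorem~\ref{thm:price}). The staircase does not enter the bill. Some message beyond the price is necessary, since the pricing rules admitted in \cite{JTZ} can all fail to be optimal (Proposition~\ref{prop:need}).

Third, for i.i.d.\ households with bounded generation, finitely many job types, and smooth utilities, we replace the Bellman equation by a formula built on one deterministic convex program (Theorem~\ref{thm:closed}). For almost every mean generation profile, the \emph{total} welfare loss is $O(1/N)$, and it is exponentially small for quadratic utilities. The guarantee in \cite[Thm.~2]{JTZ} is a total loss of $o(N)$ in light traffic. Outside light traffic, TPR can lose order $N$ (Proposition~\ref{prop:tpr}). All proofs are in the appendices.

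\section{Problem Formulation}
We follow the model of \cite{JTZ}, with intervals $t=1,\dots,T$ and households $i\in[N]$. We write $[s]_a^b:=\min\{\max\{s,a\},b\}$.

\subsection{Household demand and energy resources}
\subsubsection{EV demand}
The EV at household $i$ has remaining demand $d_{i,t}$ and $\tau_{i,t}\le\bar T$ intervals left, the current one included. An idle charger has state $(0,0)$. Charging $c_{i,t}\in[0,\min\{d_{i,t},\bar c_i\}]$ moves the state to $(d_{i,t}-c_{i,t},\tau_{i,t}-1)$.

Every EV arrives with $d\le\tau\bar c_i$ and leaves at its deadline, which is at most $T$. EVs present at $t=1$ count as arrivals in that interval. Unserved demand $e$ costs $q(e)$, where $q$ is convex, $q(0)=0$, and $q'(0)>\pip$.

\subsubsection{TCL demand}
Consuming $p\ge0$ yields utility $U_{i,t}(p)$. We take $U_{i,t}$ differentiable and strictly concave, so that the inverse marginal utility used in \cite{JTZ} is single-valued. As in that paper,
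\[
p_{i,t}(\lambda):=(U_{i,t}')^{-1}(\lambda)
\]
is assumed to exist and be positive for $\lambda\in[\pim,\pip]$. Put $p_{i,t}^\pm:=p_{i,t}(\pi^\pm)$ and $D_t(\lambda):=\sum_ip_{i,t}(\lambda)$.

\subsubsection{Generation and information}
Generation $r_{i,t}\ge0$ is integrable, with total $r_t$. Generation and arrivals are unaffected by decisions, and their joint law is otherwise arbitrary. Their history through the start of interval $t$ is $\mathcal F_t$, and $\E_t$ denotes expectation given $\mathcal F_t$. All policies are adapted to $(\mathcal F_t)$.

\subsection{Net consumption and payments}
Let $z_{i,t}:=p_{i,t}+c_{i,t}-r_{i,t}$ and $z_t:=\sum_iz_{i,t}$. The community pays the utility $P(z_t)$, where
\begin{equation}\label{eq:nem}
P(z):=\max\{\pip z,\pim z\}\ge\lambda z\qquad\text{for all }\lambda\in[\pim,\pip].
\end{equation}
The optimal centralized welfare is
\begin{equation}\label{eq:W}
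W^N:=\sup\ \E\sum_{t=1}^T\Big[\sum_iU_{i,t}(p_{i,t})-P(z_t)-\sum_{i:\,\tau_{i,t}=1}q(d_{i,t}-c_{i,t})\Big].
\end{equation}

\subsection{Distributed scheduling}
In \cite{JTZ}, the coordinator posts a common import rate $\psi_t^+$ and export rate $\psi_t^-$. Households are price takers: each treats the broadcast process as exogenous and maximizes its expected surplus, which is utility less bills and penalties. A rule is \emph{revenue adequate} if the bills cover $P(z_t)$ in every interval. It is \emph{individually rational} if no household would do better alone under NEM.

The charging decision in \cite{JTZ} is a function of the household's own state and the current rates. We make one change, which is to let the broadcast also carry a charging recommendation that has no effect on payments.

\section{Optimal Centralized Scheduling}
As in \cite{JTZ}, the least and greatest charges compatible with completion are
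\[
m_{i,t}:=\big(d_{i,t}-(\tau_{i,t}-1)\bar c_i\big)^+,\qquad M_{i,t}:=\min\{d_{i,t},\bar c_i\},
\]
both taken as zero at an idle charger. The zone boundaries are $\Delta_t^+:=\sum_i(p_{i,t}^++m_{i,t})$ and $\Delta_t^-:=\sum_i(p_{i,t}^-+M_{i,t})$.

\subsection{Staircases and the aggregate state}
\begin{definition}[Staircase]
A vector $\theta\in\R^{\bar T}$ is a \emph{staircase} if
\begin{equation}\label{eq:stair}
\theta_1=0,\qquad\lceil\theta_\tau\rceil\le\theta_{\tau+1}\le\lfloor\theta_\tau\rfloor+1\quad(1\le\tau<\bar T).
\end{equation}
It prescribes the charge $c_{i,t}(\theta):=[\,d_{i,t}-\bar c_i\theta_{\tau_{i,t}}]_0^{\bar c_i}$ at each occupied charger.
\end{definition}
Thus an EV with $\tau$ intervals left postpones up to $\theta_\tau$ intervals' worth of charging and serves as much of the excess as it can. Since $0\le\theta_\tau\le\tau-1$, the charge lies in $[m_{i,t},M_{i,t}]$. The neighbors of a fractional entry must be its floor and its ceiling, so at most $\lfloor\bar T/2\rfloor$ entries are fractional.

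To aggregate the fleet, cut each demand into layers of height $\bar c_i$. With $\ell_k(s):=[s-k+1]_0^1$, the \emph{profile} $n_t$ is the array
\begin{equation}\label{eq:profile}
(n_t)_{k,\tau}:=\sum_{i:\,\tau_{i,t}=\tau}\bar c_i\,\ell_k(d_{i,t}/\bar c_i),\qquad1\le k\le\tau\le\bar T.
\end{equation}
Let $A_t$ be the profile of the EVs arriving at $t$. Let $\xi_t$ be any $\mathcal F_t$-measurable variable, with values in a Borel space, that determines $r_t$ and the conditional law of $(\xi_{t+1},A_{t+1})$ given $\mathcal F_t$. The full history always qualifies.

The TCLs enter through the net cost of an interval in which charging exceeds generation by $y$:
\[
G_t(y):=\min_{p\ge0}\Big\{P\Big(y+\sum_ip_i\Big)-\sum_iU_{i,t}(p_i)\Big\}.
\]
The corresponding clearing price $\Lambda_t(y)$ equals $\pip$ if $y+D_t(\pip)\ge0$ and $\pim$ if $y+D_t(\pim)\le0$. Otherwise it is the root of $y+D_t(\lambda)=0$.

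Write $|n|$ for the sum of the entries of an array. The layers left after charging lie in the box
\[
\mathcal B(n):=\{u:\ n_{k+1,\tau}\le u_{k,\tau}\le n_{k,\tau}\ \text{ for }1\le k<\tau\le\bar T\}.
\]
Time advances by the shift $(Lu)_{k,\tau}:=u_{k,\tau+1}$, with zeros for $\tau=\bar T$. Define
\begin{align}
C_t(n,\xi)&:=\min_{u\in\mathcal B(n)}\big\{G_t(|n|-|u|-r_t)-G_t(-r_t)+F_t(u,\xi)\big\},\label{eq:bell}\\
F_t(u,\xi)&:=\E\big[C_{t+1}(Lu+A_{t+1},\xi_{t+1})\mid\xi_t=\xi\big]\quad(t<T).\label{eq:F}
\end{align}
We set $F_T(u,\xi):=\pim|u|$. This term vanishes on actual trajectories because no EV stays beyond $T$.

\subsection{Optimal centralized policy}
\begin{theorem}[Optimal staircase policy]\label{thm:main}
For every $N$,
\[
W^N=-\E\Big[C_1(n_1,\xi_1)+\sum_tG_t(-r_t)\Big].
\]
This value is attained by a policy that selects, in each interval, a staircase $\theta_t$ and a price $\lambda_t\in[\pim,\pip]$, and sets
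\begin{equation}\label{eq:policy}
(p_{i,t}^*,c_{i,t}^*)=\big(p_{i,t}(\lambda_t),\ c_{i,t}(\theta_t)\big)\qquad\text{for all }i.
\end{equation}
The price equals $\Lambda_t(\sum_ic_{i,t}^*-r_t)$ and depends only on $(n_t,\xi_t)$. Moreover:
\begin{enumerate}
\item if $r_t\le\Delta_t^+$, then $\lambda_t=\pip$ and $\theta_t=(0,1,\dots,\bar T-1)$;
\item if $r_t\ge\Delta_t^-$, then $\lambda_t=\pim$ and $\theta_t=(0,\dots,0)$;
\item otherwise, $D_t(\lambda_t)+\sum_ic_{i,t}(\theta_t)=r_t$.
\end{enumerate}
\end{theorem}
The two extreme staircases prescribe $m_{i,t}$ and $M_{i,t}$, which recovers \cite[Thm.~1]{JTZ}. The form \eqref{eq:policy} in the net-zero zone and the reduction \eqref{eq:bell} are the additions to that theorem.

The controlled state $n_t$ always has dimension $\bar T(\bar T+1)/2$. The dimension of $\xi_t$ depends on the model, and grows with $N$ if each household has its own Markov generation. Suppose instead that generation is independent over time and of arrivals, and that the chargers share one rate limit and one Bernoulli arrival law. Then $\xi_t$ can consist of $r_t$ and the number of EVs with each deadline. The whole state has dimension $(\bar T+1)(\bar T+2)/2$ for every $N$.

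\begin{corollary}[Computation]\label{cor:alg}
Fix $\bar T$, the tariff, and an upper bound on the $\bar c_i$. Suppose that the transition laws of $(\xi_t,A_t)$ are given as a finite table, and that $G_t$, $\Lambda_t$, and $p_{i,t}(\cdot)$ can be evaluated at unit cost. Then a staircase policy with welfare at least $W^N-\epsilon$ can be computed and run in a number of arithmetic operations polynomial in $N$, $T$, $1/\epsilon$, and the size of the table.
\end{corollary}

\subsection{Tightness of the characterization}
\begin{theorem}[Every staircase occurs]\label{thm:tight}
Let $T=\bar T$. Fix the utilities, the EVs present at $t=1$, a price $\lambda\in(\pim,\pip)$, and a staircase $\theta$. There is an instance with no further arrivals, in which one household generates according to a finite Markov chain and the others generate nothing, such that $\Delta_1^+<r_1<\Delta_1^-$ and every optimal policy satisfies
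\[
p_{i,1}=p_{i,1}(\lambda)\ \text{ for all }i,\qquad
\sum_{i:\,\tau_{i,1}=\tau}c_{i,1}=\sum_{i:\,\tau_{i,1}=\tau}c_{i,1}(\theta)\ \text{ for all }\tau.
\]
\end{theorem}
Take a common rate limit $\bar c$ and one EV in each state $(k\bar c,\tau)$, $1\le k\le\tau\le\bar T$. Deadline class $\tau$ then receives $(\tau-\theta_\tau)\bar c$, so $\theta$ is the only optimal staircase. Hence the family \eqref{eq:stair} cannot be reduced.

For this fleet with $\bar T=4$, the staircases $(0,0,1,2)$ and $(0,1,1,1)$ give the same initial state and the same total charge, but different allocations. No priority rule that ignores the law of future generation can therefore be optimal in general.

\section{Staircase Pricing Rule and Properties}
\begin{definition}[Staircase Pricing Rule, SPR]
In interval $t$ the coordinator broadcasts the pair $(\lambda_t,\theta_t)$ of Theorem~\ref{thm:main} and bills household $i$ the amount $\lambda_tz_{i,t}$.
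\end{definition}
Each household can compute \eqref{eq:policy} from the broadcast and its own data.

\begin{theorem}[Exact optimality of SPR]\label{thm:price}
For every $N$, with price-taking households, the following hold.
\begin{enumerate}
\item Following \eqref{eq:policy} maximizes each household's expected surplus over all adapted policies. The resulting welfare is $W^N$.
\item The budget balances: $\sum_i\lambda_tz_{i,t}=P(z_t)$ in every interval.
\item No set of households can raise its total expected surplus by forming its own NEM community. In particular, SPR is individually rational.
\item Let $\lambda'_t\in[\pim,\pip]$ be an adapted linear price that is revenue adequate for some choice of surplus-maximizing adapted responses. Then $\lambda'_t=\lambda_t$ almost surely.
\end{enumerate}
\end{theorem}
Part 1 allows a deviating household to observe the entire community. An EV may be indifferent among several charges at the posted price, and the staircase then selects charges that clear the market. The next result shows that the price cannot do this job alone.

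\begin{proposition}[A price alone is not enough]\label{prop:need}
There is a two-household instance of the model of \cite{JTZ} in which no policy for the rates $(\psi_t^+,\psi_t^-)$ attains $W^N$, if each charging decision is a function of the household's own state and the current rates.
\end{proposition}

\section{The Net-Zero Price in Large Communities}
Throughout this section we make the following assumption.

\smallskip\noindent\textbf{(H)} The households' joint generation and arrival processes are i.i.d.\ across households, with a law that does not depend on $N$. Generation is bounded, with mean $\bar r_t$ per household. There are finitely many job types. The households share $\bar c$ and $U_t$, and $U_t$ is $C^3$ with $U_t''<0$ on a neighborhood of $[p_t^+,p_t^-]$.

\subsection{The deterministic plan}
A job type $j$ consists of a window $I_j$ of consecutive intervals and a demand. A household receives such a job with probability $w_j>0$. Let $X_j\subset[0,\bar c]^T$ be the polytope of schedules supported on $I_j$ that deliver the demand. For $\lambda\in\R^T$, let $X_j(\lambda)$ be the face on which $\ip{\lambda}{\cdot}$ is least. Put $Z(\pip):=[0,\infty)$, $Z(\pim):=(-\infty,0]$, and $Z(\lambda):=\{0\}$ for $\pim<\lambda<\pip$.

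A \emph{plan} consists of $\bar\lambda\in[\pim,\pip]^T$ and schedules $v_j\in X_j(\bar\lambda)$ with
\[
\bar z_t:=p_t(\bar\lambda_t)+\sum_jw_jv_{j,t}-\bar r_t\in Z(\bar\lambda_t)\qquad\text{for all }t.
\]
These are the optimality conditions of a convex program whose size does not depend on $N$; see Appendix~\ref{app:large}. A plan is \emph{regular} if every $v_j$ is in the relative interior of $X_j(\bar\lambda)$, and $\bar z_t\ne0$ whenever $\bar\lambda_t\in\{\pim,\pip\}$.

Consider two intervals $t<t'$ with the same planned price in $(\pim,\pip)$ and no interval of that price between them. \emph{Link} them if some type $j$ has both $v_{j,t}$ and $v_{j,t'}$ in $(0,\bar c)$, and fix one such type $j(t)$. The links divide the intervals with interior prices into chains, possibly of one element, which we call \emph{blocks}. Within a block, EVs can move energy in either direction.

\subsection{The closed-form rule}
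Let $\varepsilon_t$ be the community average of planned charging minus generation in interval $t$, less its mean. Put $\kappa_t:=-1/U_t''(p_t(\bar\lambda_t))$. For $t$ in a block $B$, define
\begin{equation}\label{eq:delta}
\delta_t:=\frac{b_{t^-}+\E_t\sum_{s\in B,\,s\ge t}\varepsilon_s}{\sum_{s\in B,\,s\ge t}\kappa_s},\qquad
b_t:=b_{t^-}+\varepsilon_t-\kappa_t\delta_t.
\end{equation}
Here $t^-$ is the preceding element of $B$, and $b_{t^-}:=0$ at the first element. At the last element the formula gives $b_t=0$. Outside the blocks, $\delta_t:=b_t:=0$.

The rule posts the linear price
\[
\hat\lambda_t:=\bar\lambda_t+\delta_t
\]
and recommends the TCL level $p_t(\bar\lambda_t)-\kappa_t\delta_t$. Each EV follows its plan, except that the EVs of type $j(t)$ move a total of $Nb_t$, in equal shares, from $t$ to the next interval of the block. The price correction is thus the expected shortage over the rest of the block divided by the price sensitivity available to absorb it.

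As a safeguard, the coordinator switches permanently to TPR at the first interval in which $\max\{|\varepsilon_t|,|\delta_t|,|b_t|\}>\eta$, or in which $j(t)$ is defined and has fewer than $Nw_{j(t)}/2$ EVs. The constant $\eta>0$ does not depend on $N$ and is chosen in Appendix~\ref{app:large}.

Recall that TPR posts $\pip$, the NEM tariff, and $\pim$ in the three zones. It is revenue adequate, meets every deadline that can still be met, and keeps each TCL in $[p_t^+,p_t^-]$. Its TCL level in the net-zero zone is $\tilde p_{i,t}:=[r_{i,t}]_{p_t^+}^{p_t^-}$ \cite[Props.~1 and 2]{JTZ}.

\begin{theorem}[Closed-form net-zero price]\label{thm:closed}
Assume (H).
\begin{enumerate}
\item For fixed utilities and job probabilities, a regular plan exists for Lebesgue-almost every $(\bar r_1,\dots,\bar r_T)$.
\item Given a regular plan, the rule meets all deadlines and is revenue adequate. Its welfare $\hat W^N$ and its price satisfy
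\[
W^N-\hat W^N\le N\epsilon_N,\qquad\E(\hat\lambda_t-\lambda_t)^2\le\epsilon_N,
\]
where $\lambda_t$ is the price along the optimal trajectory of Theorem~\ref{thm:main}. No price-taking household gains more than $\epsilon_N$ in expectation by deviating. Here $\epsilon_N=CN^{-2}$ in general, and $\epsilon_N=Ce^{-\gamma N}$ if every $U_t$ is quadratic. The constants $C,\gamma>0$ depend on the model and the plan, but not on $N$.
\end{enumerate}
\end{theorem}

For comparison, TPR loses a constant per household over an open range of mean generation levels.

\begin{proposition}[Loss of TPR]\label{prop:tpr}
Assume (H). Suppose that, for some $t$, $p_t^++\bar c\,\mathbb P(\tau_{i,t}>0)<\bar r_t<p_t^-$ and $\tilde p_{i,t}$ is not almost surely constant. Then
\[
\liminf_{N\to\infty}\frac{W^N-W^{N,\mathrm{TPR}}}N\ge U_t(\E\tilde p_{i,t})-\E U_t(\tilde p_{i,t})>0.
\]
\end{proposition}

\section{Conclusions}
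The optimal net-zero decision is a price and a staircase, and every staircase is needed. Broadcasting the pair to price-taking households removes the welfare gap between distributed and centralized scheduling at every community size.

These gains require a probabilistic model and the aggregate TCL demand curve, neither of which TPR uses. The algorithm of Corollary~\ref{cor:alg} is polynomial only for fixed $\bar T$, and Theorem~\ref{thm:closed} needs (H) and a regular plan. A closed form under common weather shocks remains open, as does the question of truthful reporting raised in \cite{JTZ}.

\appendices
\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:alg}}
\subsection{Preliminaries and notation}
\emph{Completing policies.} Given a policy, replace each charge by the larger of that charge and $m_{i,t}$, the latter computed in the modified state. Once the minimum binds, the EV charges at full rate until its deadline. The new policy is feasible and completes the job. Its extra energy equals the demand $e$ that was left unserved, and costs at most $\pip e$, which is less than $q(e)$ if $e>0$.

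We therefore consider only completing policies. The same reduction holds for a household or a coalition whose marginal prices lie in $[\pim,\pip]$. For such prices, projecting a TCL level onto $[p_{i,t}^+,p_{i,t}^-]$ also does not lower surplus.

\emph{The static problem.} Let $\lambda=\Lambda_t(y)$. By \eqref{eq:nem}, for all $y'$ and $p$,
\[
P\Big(y'+\sum_ip_i\Big)-\sum_iU_{i,t}(p_i)\ \ge\ \lambda y'+\sum_i\big[\lambda p_{i,t}(\lambda)-U_{i,t}(p_{i,t}(\lambda))\big].
\]
Equality holds at $y'=y$ and $p_i=p_{i,t}(\lambda)$, because the definition of $\Lambda_t$ gives
\begin{equation}\label{eq:balance}
P(z)=\lambda z\qquad\text{for }z=y+D_t(\lambda).
\end{equation}
So these TCL levels attain $G_t(y)$, and $\Lambda_t(y)$ is a subgradient of $G_t$ at $y$. As $D_t$ is continuous and strictly decreasing, $\Lambda_t$ is continuous. Hence $G_t$ is convex and $G_t'=\Lambda_t$.

\emph{Profiles.} Let $\mathcal K$ be the cone of nonnegative arrays on $1\le k\le\tau\le\bar T$ that are nonincreasing in $k$. Let $\mathcal K'$ be the analogous cone on $1\le k<\tau\le\bar T$. Both have nonempty interior. For $n\in\mathcal K$ we have $\emptyset\ne\mathcal B(n)\subset\mathcal K'$, and $L\mathcal K'\subset\mathcal K$.

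Let $n_t^i$ and $A_t^i$ be the contributions of household $i$ to $n_t$ and $A_t$. Define $u_t^i$ like $n_t^i$, with $d_{i,t}-c_{i,t}$ in place of $d_{i,t}$ and with $k<\tau$. Since $\ell_k$ is nondecreasing and $\ell_k(s-1)=\ell_{k+1}(s)$, every completing policy satisfies
\begin{equation}\label{eq:indiv}
u_t^i\in\mathcal B(n_t^i),\qquad c_{i,t}=|n_t^i|-|u_t^i|,\qquad n_{t+1}^i=Lu_t^i+A_{t+1}^i.
\end{equation}
These relations are preserved by summation over $i$. We write $u_t:=\sum_iu_t^i$.

\subsection{Interlacing of marginal costs}
Call an array $a$ \emph{interlacing} if its entries lie in $[\pim,\pip]$ and
\[
a_{k,\tau+1}\le a_{k,\tau}\le a_{k+1,\tau+1}
\]
wherever the entries are defined. Call a function $f$ on $\mathcal K$ or $\mathcal K'$ \emph{admissible} if there is a continuous map $\nabla f$ into the interlacing arrays such that
\[
f(x')\ge f(x)+\ip{\nabla f(x)}{x'-x}\qquad\text{for all }x,x'\text{ in the cone}.
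\]
Such a function is convex and Lipschitz. Applying the inequality at both ends of a short segment shows that $\nabla f$ gives the derivative in every feasible direction. In particular, $\nabla f$ is the continuous extension of the ordinary gradient from the interior.

\begin{lemma}\label{lem:key}
The functions $F_t(\cdot,\xi)$ and $C_t(\cdot,\xi)$ are admissible, and they and their gradients are Borel in $\xi$. Let $u$ minimize \eqref{eq:bell} at $(n,\xi)$, and put
\[
\lambda=\Lambda_t(|n|-|u|-r_t),\qquad a=\nabla F_t(u,\xi),\qquad g=\nabla C_t(n,\xi).
\]
Then $\lambda$ and $a$ do not depend on the choice of minimizer, and
\begin{equation}\label{eq:key}
\lambda(|n'|-|u'|)+\ip a{u'}\ge\ip g{n'}\qquad\text{for all }n'\in\mathcal K,\ u'\in\mathcal B(n'),
\end{equation}
with equality at $(n,u)$.
\end{lemma}
\begin{proof}
The function $F_T$ is admissible. Assume that $F_t$ is, and suppress $\xi$.

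\emph{A subgradient.} Extend $a$ by $a_{0,\tau}:=\pim$ and $a_{\tau,\tau}:=\pip$. The extended array still interlaces. It is nondecreasing in $k$, because $a_{k,\tau}\le a_{k,\tau-1}\le a_{k+1,\tau}$ for $\tau\ge2$. Define
\[
g_{k,\tau}:=[\lambda]_{a_{k-1,\tau}}^{a_{k,\tau}}=\lambda-(\lambda-a_{k,\tau})^++(a_{k-1,\tau}-\lambda)^+.
\]
Clipping is nondecreasing in both bounds, so $g$ interlaces. We show that it is the gradient of $C_t$.

The minimum of $(a_{k,\tau}-\lambda)u'_{k,\tau}$ over $\mathcal B(n')$ is
\[
(a_{k,\tau}-\lambda)^+n'_{k+1,\tau}-(\lambda-a_{k,\tau})^+n'_{k,\tau}.
\]
Summing and adding $\lambda|n'|$ shows that the left side of \eqref{eq:key} has minimum $\ip g{n'}$ over $\mathcal B(n')$. The first-order condition for \eqref{eq:bell} says that $u$ attains this minimum when $n'=n$.

By the tangent inequalities for $G_t$ and $F_t$, the objective of \eqref{eq:bell} at $(n',u')$ is at least
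\[
C_t(n)+\big[\lambda(|n'|-|u'|)+\ip a{u'}\big]-\big[\lambda(|n|-|u|)+\ip au\big]\ \ge\ C_t(n)+\ip g{n'-n}.
\]
Minimizing over $u'$ shows that $g$ is a subgradient of $C_t$ at $n$.

\emph{Independence of the minimizer.} Let $\tilde u$ be another minimizer, with data $\tilde\lambda,\tilde a$. The objective takes the same value at $u$ and $\tilde u$, while its linearization at $u$ does not decrease toward $\tilde u$. So the tangent inequalities for $G_t$ and $F_t$, taken at $u$, are both tight at $\tilde u$. Since $G_t$ is differentiable on $\R$, this gives $\tilde\lambda=\lambda$.

Let $H$ and $\tilde H$ be the affine tangents of $F_t$ at $u$ and $\tilde u$. The function $F_t-H$ attains its minimum, zero, at $\tilde u$. Its first-order condition there reads $\tilde H\ge H$ on $\mathcal K'$. By symmetry $\tilde H=H$ on $\mathcal K'$, so $\tilde a=a$.

\emph{Continuity and the induction step.} The box $\mathcal B(n)$ is compact and varies continuously with $n$. Hence limit points of minimizers at $n^{(m)}\to n$ are minimizers at $n$. Since $g$ is continuous in $(n,u)$ and is the same for all minimizers, it is continuous in $n$. Thus $C_t$ is admissible with gradient $g$.

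The value $C_t$ is Borel in $\xi$ as an infimum over a countable dense set, and its gradient is Borel as a limit of difference quotients. By bounded convergence, $F_{t-1}$ is admissible, with
\begin{equation}\label{eq:grad}
\nabla F_{t-1}(u,\xi)_{k,\tau}=\E\big[\nabla C_t(Lu+A_t,\xi_t)_{k,\tau-1}\mid\xi_{t-1}=\xi\big].
\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Step 1: an upper bound.} Under a completing policy, $u_t\in\mathcal B(n_t)$ by \eqref{eq:indiv}, and the welfare in interval $t$ is at most $-G_t(|n_t|-|u_t|-r_t)$. Backward induction in \eqref{eq:bell}--\eqref{eq:F} bounds the expected welfare by $-\E[C_1(n_1,\xi_1)+\sum_tG_t(-r_t)]$.

Equality holds if every $u_t$ minimizes \eqref{eq:bell} and the TCLs respond to $\lambda_t=\Lambda_t(|n_t|-|u_t|-r_t)$. By Lemma~\ref{lem:key}, this price depends only on $(n_t,\xi_t)$. It remains to realize a minimizer by a staircase. Fix $t$ and the state, and write $n=n_t$.

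\emph{Step 2: the three zones.} Put $y(u):=|n|-|u|-r_t$ and $z(u):=y(u)+D_t(\Lambda_t(y(u)))$. The objective has gradient $\nabla F_t(u)-\Lambda_t(y(u))\mathbf 1$. This is entrywise nonpositive where the price is $\pip$, and nonnegative where it is $\pim$.

The charges $m_{i,t}$ produce the upper corner of $\mathcal B(n)$. If $r_t\le\Delta_t^+$, the price at this corner is $\pip$, so the corner is a minimizer. If $r_t\ge\Delta_t^-$, the same argument applies to the lower corner, which is produced by $M_{i,t}$. This settles parts 1 and 2.

Now let $\Delta_t^+<r_t<\Delta_t^-$, and suppose a minimizer has $z(u)>0$. Then $y+D_t(\pip)$ is positive at $u$ and negative at the upper corner. Move toward that corner until it vanishes. The price stays at $\pip$, so the objective does not increase, and we reach a minimizer with $z=0$. The case $z(u)<0$ is symmetric.

\emph{Step 3: an ordered minimizer.} On the cells $(k,\tau)$ with $1\le k<\tau\le\bar T$, let $\prec$ be the strict order generated by
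\[
(k,\tau+1)\prec(k,\tau)\prec(k+1,\tau+1).
\]
This is the priority order of \cite{XPT}, applied to layers. It includes $(k,\tau)\prec(k+1,\tau)$. Interlacing arrays are nondecreasing in this order, and $2k-\tau$ is strictly increasing.

Among the minimizers with $z(u)=0$, choose one with the least weight $\sum(2k-\tau)u_{k,\tau}$. The choice can be made measurably in the state by applying the measurable maximum theorem \cite[Thm.~18.19]{AB} in turn to the objective, to $|z|$, and to the weight. Call a cell \emph{loaded} if $u$ exceeds its lower bound there.

We claim that if $\beta$ is loaded and $\alpha\prec\beta$, then $u_\alpha$ is at its upper bound. Otherwise, move a small amount $s>0$ from $\beta$ to $\alpha$ to obtain $\tilde u\in\mathcal B(n)$. Then $|\tilde u|=|u|$ and
\[
F_t(u)\ge F_t(\tilde u)+s\big(\nabla F_t(\tilde u)_\beta-\nabla F_t(\tilde u)_\alpha\big)\ge F_t(\tilde u).
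\]
So $\tilde u$ is a minimizer with $z=0$ and smaller weight, a contradiction.

\emph{Step 4: the staircase.} Put $s_i:=d_{i,t}/\bar c_i$. For a cell $\alpha=(k,\tau)$ and $f\in[0,1]$, let
\[
\phi_\alpha(f):=\sum_{i:\,\tau_{i,t}=\tau}\bar c_i\,[f]_{\ell_{k+1}(s_i)}^{\ell_k(s_i)}.
\]
This continuous nondecreasing function runs from $n_{k+1,\tau}$ to $n_{k,\tau}$. Set $f_\alpha:=1$ if $\alpha\prec\beta$ for some loaded $\beta$. Otherwise let $f_\alpha$ be the least solution of $\phi_\alpha(f)=u_\alpha$. By Step 3, $\phi_\alpha(f_\alpha)=u_\alpha$ for every cell. A cell with $f_\beta>0$ is loaded or precedes a loaded cell, so
\begin{equation}\label{eq:ideal}
f_\beta>0\text{ and }\alpha\prec\beta\quad\Longrightarrow\quad f_\alpha=1.
\end{equation}

Define $\theta_\tau:=\sum_{k<\tau}f_{k,\tau}$. By \eqref{eq:ideal} within one deadline class, $\ell_k(\theta_\tau)=f_{k,\tau}$. We check the two inequalities in \eqref{eq:stair}.
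\begin{itemize}
\item Let $k=\lceil\theta_\tau\rceil\ge1$. Then $f_{k,\tau}>0$, so $f_{k,\tau+1}=1$ and $\theta_{\tau+1}\ge k$.
\item Let $k=\lfloor\theta_\tau\rfloor+1$. If $k<\tau$, then $f_{k,\tau}<1$, so $f_{k+1,\tau+1}=0$ and $\theta_{\tau+1}\le k$. If $k=\tau$, this bound is automatic.
\end{itemize}
Thus $\theta$ is a staircase.

Under $\theta$, an EV of class $\tau$ is left with normalized demand $[\theta_\tau]_{s_i-1}^{s_i}$. Since $\ell_k$ is nondecreasing, its $k$th layer is
\[
\ell_k\big([\theta_\tau]_{s_i-1}^{s_i}\big)=[f_{k,\tau}]_{\ell_{k+1}(s_i)}^{\ell_k(s_i)}.
\]
The fleet therefore leaves exactly $\phi_\alpha(f_\alpha)=u_\alpha$ in every cell. So $\theta$ realizes the minimizer $u$, and $z(u)=0$ is part 3. \qed

\subsection{Proof of Corollary~\ref{cor:alg}}
The region of $\mathcal K$ with $n_{k,\tau}\le(\bar T-\tau+1)\sum_i\bar c_i$ contains all actual profiles and is invariant under \eqref{eq:bell}--\eqref{eq:F}. Solve the recursion there on a grid of mesh $h$, rounding arrivals down. For a grid point $n$, rounding down maps $\mathcal B(n)$ into itself. The functions $G_t,F_t,C_t$ are Lipschitz in the $\ell_1$ norm with constant $\max\{|\pip|,|\pim|\}$, so each stage adds error $O(h)$. Evaluating at rounded arguments then approximates every $F_t$ within $O(Th)$.

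In each interval, use this approximation to choose the best staircase whose entries are multiples of $1/\lceil N/h\rceil$, and set the TCLs by $\Lambda_t$. Rounding the fractional entries of an optimal staircase to this grid gives a staircase and changes $u$ by $O(h)$. The chosen action is therefore within $O(Th)$ of the minimum in \eqref{eq:bell}. These one-step errors add up to a welfare loss of $O(T^2h)$. Take $h$ to be a small multiple of $\epsilon/T^2$. For fixed $\bar T$, both grids have polynomial size. \qed

\section{Proof of Theorems~\ref{thm:tight} and~\ref{thm:price} and Proposition~\ref{prop:need}}
\subsection{Proof of Theorem~\ref{thm:tight}}
\emph{Step 1: the instance.} Choose $\zeta>0$ with $\lambda\pm\zeta\in(\pim,\pip)$. In this proof $\theta_t$ is the $t$th entry of $\theta$. Let $K_t:=\theta_t$ if this entry is an integer. Otherwise let $K_t$ be its floor or its ceiling, according to an independent fair coin tossed in interval $t$. By \eqref{eq:stair}, $K_t-K_{t-1}\in\{0,1\}$.

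Set $\lambda_1:=\lambda$. Call $t\ge2$ \emph{cheap}, with $\lambda_t:=\lambda-\zeta$, if $K_t-K_{t-1}=1$. Otherwise call it \emph{dear}, with $\lambda_t:=\lambda+\zeta$. The reference policy charges $c_{i,1}(\theta)$ at $t=1$, $M_{i,t}$ in cheap intervals, and $m_{i,t}$ in dear ones. Its TCL levels are $p_{i,t}(\lambda_t)$. Let $r_t$ be its total consumption. Since $D_1$ is strictly decreasing, $\Delta_1^+<r_1<\Delta_1^-$.

A coin tossed at $t$ only decides which of $t$ and $t+1$ is cheap, and different coins concern disjoint pairs. (If $t=T$, the second interval is absent.) In either order, a normalized demand $s$ with $\tau\ge2$ intervals left becomes $\min\{(s-1)^+,\tau-2\}$ after the pair. So $r_t$ is deterministic outside the pairs, and within a pair it depends only on that pair's coin. In the first interval of a pair it reveals the coin, because consumption is strictly higher when the interval is cheap. Hence $(r_t)$ is a finite Markov chain, and the reference policy is adapted.

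\emph{Step 2: the reference policy is optimal.} Consider an EV with initial state $(d,\tau)$ that has demand $e$ left after the first interval. It will see $K_\tau$ cheap intervals, so it must buy at least $(e-\bar c_iK_\tau)^+$ in dear ones. The reference continuation buys exactly this amount: if it ever charges in a dear interval, it charges at full rate in every cheap one. The least expected bill given $e$ is therefore
\[
\lambda(d-e)+(\lambda-\zeta)e+2\zeta\,\E(e-\bar c_iK_\tau)^+=\text{const}+\zeta\,\E|e-\bar c_iK_\tau|.
\]
This convex function of $e$ is minimized over $\R$ exactly on $[\bar c_i\lfloor\theta_\tau\rfloor,\bar c_i\lceil\theta_\tau\rceil]$. The reference residual $e_i^*$ is the projection of $\bar c_i\theta_\tau$ onto the feasible interval, so it is a constrained minimizer.

Thus the reference policy maximizes every household's surplus at the prices $\lambda_t$, and it has $z_t=0$. By \eqref{eq:nem} it is optimal for \eqref{eq:W}. Since the prices are interior, equality in \eqref{eq:nem} requires $z=0$. Every optimal policy therefore has $z_t=0$, TCL levels $p_{i,t}(\lambda_t)$, and minimal expected EV bills.

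\emph{Step 3: the class totals are forced.} Let $e_i$ be the residuals after $t=1$ under an optimal policy. If $\theta_\tau$ is an integer, the constrained minimizer is unique, so $e_i=e_i^*$ throughout class $\tau$.

Suppose $k-1<\theta_\tau<k$. For each EV of the class, either $e_i=e_i^*$ or both lie in $[(k-1)\bar c_i,k\bar c_i]$. In both cases
\begin{equation}\label{eq:layerdiff}
e_i-e_i^*=\bar c_i\big[\ell_k(e_i/\bar c_i)-\ell_k(e_i^*/\bar c_i)\big].
\end{equation}
By Step 2, total charging agrees with the reference in every interval and for every outcome of the coins. So the energy charged in cheap intervals, $\sum_i\min\{e_i,\bar c_iK_{\tau_{i,1}}\}$, is the same for $e$ and $e^*$. Subtract its values at two outcomes that differ only in the coin for $\tau$. It follows that $\sum_{i:\,\tau_{i,1}=\tau}\bar c_i\ell_k(e_i/\bar c_i)$ is the same for $e$ and $e^*$. Summing \eqref{eq:layerdiff} over the class completes the proof. \qed

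\subsection{Proof of Theorem~\ref{thm:price}}
\emph{Step 1: best responses.} Under a linear price, the TCL and EV problems separate, and $p_{i,t}(\lambda_t)$ solves the first. Let $\lambda_t,a_t,g_t$ be the quantities of Lemma~\ref{lem:key} along the optimal community trajectory. They stay fixed when a price-taking household deviates.

For any completing policy of household $i$, \eqref{eq:indiv} and \eqref{eq:key} give
\begin{equation}\label{eq:hh}
\lambda_tc_{i,t}\ge\ip{g_t}{n_t^i}-\ip{a_t}{u_t^i}.
\end{equation}
Since $u_t^i$ is $\mathcal F_t$-measurable, \eqref{eq:grad} yields, for $t<T$,
\[
\E\ip{a_t}{u_t^i}=\E\ip{g_{t+1}}{Lu_t^i}=\E\ip{g_{t+1}}{n_{t+1}^i-A_{t+1}^i}.
\]
Also $u_T^i=0$ and $n_1^i=A_1^i$. Summing \eqref{eq:hh} over $t$ gives
\[
\E\sum_t\lambda_tc_{i,t}\ge\E\sum_t\ip{g_t}{A_t^i},
\]
and the right side does not depend on the household's policy.

When all households follow \eqref{eq:policy}, the sum of \eqref{eq:hh} over $i$ is the equality case of \eqref{eq:key}. Each of the $N$ inequalities is then an equality, and every household attains its lower bound. This proves part 1.

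\emph{Step 2: budget and coalitions.} Part 2 is \eqref{eq:balance}. By \eqref{eq:nem}, a coalition's welfare under NEM, for any policy, is at most its members' total surplus under that policy at the prices $\lambda_t$. By part 1, this is at most their total surplus under SPR, which proves part 3.

\emph{Step 3: uniqueness.} Let $S'$ be the sum of the maximal surpluses at $\lambda'$, and $W'$ the welfare of the revenue-adequate responses. Let $S^*$ be the total surplus of policy \eqref{eq:policy} when billed at $\lambda'$. Then
\[
W^N\ge W'\ge S'\ge S^*\ge W^N,
\]
where the second inequality is revenue adequacy and the last is \eqref{eq:nem}. Hence \eqref{eq:policy} is a best response to $\lambda'$ for every household. This forces $p_{i,t}(\lambda_t)=p_{i,t}(\lambda_t')$, and so $\lambda_t'=\lambda_t$, almost surely. \qed

\subsection{Proof of Proposition~\ref{prop:need}}
Take three intervals, with no EV and no generation in the first. Household 1 never generates and receives an EV with state $(\bar c,2)$ at $t=2$. Household 2 has no EV. Fix an interior price $\lambda$. At $t=2$ a fair coin selects the generation of household 2 from the two instances constructed for Theorem~\ref{thm:tight} with $\theta=(0,0)$ and $\theta=(0,1)$, each delayed by one interval. The two values of $r_2$ differ by $\bar c$, so generation is Markov and reveals the coin.

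In both branches, an optimal policy has $z_2=0$ and TCL levels $p_{i,2}(\lambda)>0$. Household 1 thus imports and household 2 exports. The first-order conditions for their TCLs force $\psi_2^+=\psi_2^-=\lambda$. Household 1 sees the same state and the same rates in both branches, but must charge $\bar c$ in one and $0$ in the other. \qed

\section{Proof of Theorem~\ref{thm:closed} and Proposition~\ref{prop:tpr}}\label{app:large}
\subsection{Proof of Theorem~\ref{thm:closed}}
Constants below do not depend on $N$ and may change from line to line.

\emph{Step 1: regular plans are generic.} Let $\bar G_t$ be the function $G_t$ for one household. Minimize
\[
\sum_t\bar G_t\Big(\sum_jw_jv_{j,t}-\bar r_t\Big)\qquad\text{over }v_j\in X_j.
\]
A minimizer exists by compactness. With $\bar\lambda_t$ the derivative of $\bar G_t$ at that point, the first-order conditions give a plan.

Define the polyhedron
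\[
Q(\lambda):=\sum_jw_jX_j(\lambda)-\prod_tZ(\lambda_t),
\]
and write $p(\lambda):=(p_t(\lambda_t))_t$. Every plan satisfies $\bar r-p(\bar\lambda)\in Q(\bar\lambda)$. The relative interior of a sum of convex sets is the sum of their relative interiors. So a regular plan exists unless this point is on the relative boundary of $Q(\bar\lambda)$.

Partition $[\pim,\pip]^T$ into the finitely many classes on which all the sets $X_j(\lambda)$ and $Z(\lambda_t)$ are constant. If $\lambda,\lambda'$ are in one class, then $\lambda-\lambda'$ is orthogonal to every direction within $X_j(\lambda)$. It also vanishes in each coordinate with $Z(\lambda_t)\ne\{0\}$. The class therefore lies in an affine space of dimension $T-\dim Q$.

The relative boundary of $Q$ lies in finitely many affine spaces of dimension $\dim Q-1$, and is empty if $\dim Q=0$. The map $(\lambda,x)\mapsto p(\lambda)+x$ is Lipschitz by (H). Hence the exceptional vectors $\bar r$ lie in finitely many Lipschitz images of subsets of $\R^{T-1}$, which are null in $\R^T$. This proves part 1.

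\emph{Step 2: feasibility and revenue.} Fix a regular plan. Choose $\eta>0$ so that:
\begin{itemize}
\item in every block, $|\delta_t|\le\eta$ keeps the price in $(\pim,\pip)$ and the recommended TCL level in $[p_t^+,p_t^-]$;
\item distinct planned prices differ by more than $2\eta$;
\item $|\bar z_t|>\eta$ outside the blocks;
\item every $v_{j,t}\in(0,\bar c)$ is more than $4\eta/\min_jw_j$ away from $0$ and $\bar c$.
\end{itemize}
Before a switch, each entry of an EV's schedule is changed by at most two shifts, each of size at most $2\eta/\min_jw_j$. Only entries planned in $(0,\bar c)$ are changed, and each shift preserves total energy. The plan together with the shifts made so far is thus always a feasible completing schedule. Deadlines are met whether or not a switch occurs.

Before a switch, an interval in a block has
\[
z_t/N=\varepsilon_t-\kappa_t\delta_t-b_t+b_{t^-}=0.
\]
Outside the blocks, $z_t/N=\bar z_t+\varepsilon_t$ has the sign of $\bar z_t$. In both cases $P(z_t)=\hat\lambda_tz_t$. After a switch, revenue adequacy follows from that of TPR.

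\emph{Step 3: a switch is rare.} Define $\delta_t$, $b_t$, and $\hat\lambda_t$ by their formulas on all sample paths. The recursion \eqref{eq:delta} is linear, and by independence the forecast of one household's quantities depends only on its own history. So each of $\varepsilon_t,\delta_t,b_t$ is an average of $N$ bounded, centered, i.i.d.\ variables. The number of jobs of each type is binomial. If $\Omega$ is the event that no switch occurs, Hoeffding's inequality gives
\begin{equation}\label{eq:conc}
\mathbb P(\Omega^c)\le Ce^{-\gamma N},\qquad\E\delta_t^4\le CN^{-2}.
\end{equation}

\emph{Step 4: the price is a martingale on each block.} Let $t'$ follow $t$ in a block $B$, and write $\bar\kappa_t$ for the denominator in \eqref{eq:delta}. Then
\[
\bar\kappa_{t'}\E_t\delta_{t'}=b_t+\E_t\sum_{s\in B,\,s>t}\varepsilon_s=\bar\kappa_t\delta_t-\kappa_t\delta_t=\bar\kappa_{t'}\delta_t.
\]
For $t\in B$ put $\tilde\lambda_t:=\hat\lambda_{\max B}$, and outside the blocks put $\tilde\lambda_t:=\bar\lambda_t$. We obtain
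\begin{equation}\label{eq:mart}
\hat\lambda_t=\E_t\tilde\lambda_t\qquad\text{for all }t.
\end{equation}

\emph{Step 5: on $\Omega$, every EV schedule is cheapest at the prices $\tilde\lambda$.} Shifts stay within blocks, on which $\tilde\lambda$ is constant. It therefore suffices to prove $v_j\in X_j(\tilde\lambda)$. This is equivalent to $\tilde\lambda_s\le\tilde\lambda_{s'}$ whenever $s,s'\in I_j$, $v_{j,s}>0$, and $v_{j,s'}<\bar c$.

For such a pair, $\bar\lambda_s\le\bar\lambda_{s'}$. A strict inequality persists by the choice of $\eta$. If both prices equal $\pip$, or both equal $\pim$, neither is perturbed.

Suppose finally that they share an interior value, and let $J$ be the set of intervals in $I_j$ with that planned price. Averaging $v_j$ over $J$ gives a point of $X_j(\bar\lambda)$ whose coordinates in $J$ all lie in $(0,\bar c)$. The relative interior point $v_j$ must then have the same property. Since $I_j$ consists of consecutive intervals, successive elements of $J$ are linked. So $s$ and $s'$ are in one block, and $\tilde\lambda_s=\tilde\lambda_{s'}$.

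\emph{Step 6: the gain from deviating.} Let $(\hat p,\hat c)$ be the schedule of the rule, including any switch. Let $(p,c)$ be any adapted completing schedule with TCL levels in $[p_t^+,p_t^-]$. The advantage of $(p,c)$ to household $i$ at the prices $\hat\lambda$ is $R_i+R_i'$, where
\[
R_i:=\sum_t\big[U_t(p_{i,t})-U_t(\hat p_{i,t})-\hat\lambda_t(p_{i,t}-\hat p_{i,t})\big],\qquad
R_i':=\sum_t\hat\lambda_t(\hat c_{i,t}-c_{i,t}).
\]
Both are bounded by constants. By \eqref{eq:mart}, adaptedness, and Step 5,
\[
\E R_i'=\E\sum_t\tilde\lambda_t(\hat c_{i,t}-c_{i,t})\le C\,\mathbb P(\Omega^c).
\]

On $\Omega$, the level $\hat p_{i,t}$ is the first-order Taylor approximation of $p_t(\hat\lambda_t)$. Its error is $O(\delta_t^2)$, and is zero for quadratic utilities. Since $-U_t''$ lies between positive constants on $[p_t^+,p_t^-]$, there is $\mu>0$ such that, on $\Omega$,
\begin{equation}\label{eq:R}
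R_i\le C\sum_t\delta_t^4-\mu\sum_t\big(U_t'(p_{i,t})-\hat\lambda_t\big)^2,
\end{equation}
with the first sum absent in the quadratic case.

The household's actual gain from deviating equals $R_i+R_i'$ on $\Omega$ and is bounded off $\Omega$. By \eqref{eq:conc}, its expectation is at most $\epsilon_N$.

\emph{Step 7: welfare and price error.} Take $(p,c)$ to be the optimal policy \eqref{eq:policy}, so that $U_t'(p_{i,t})=\lambda_t$. On $\Omega$, inequality \eqref{eq:nem} holds at $\hat\lambda_t$ for this policy and is an equality for the rule, by Step 2. The welfare difference on $\Omega$ is therefore at most $\sum_i(R_i+R_i')$. Off $\Omega$, both quantities are $O(N)$. By \eqref{eq:conc} and \eqref{eq:R},
\[
0\le W^N-\hat W^N\le N\Big(\epsilon_N-\mu\,\E\Big[\mathbbm 1(\Omega)\sum_t(\lambda_t-\hat\lambda_t)^2\Big]\Big).
\]
This is the welfare bound. Since the prices are bounded, it also gives the price bound after enlarging $C$. \qed

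\subsection{Proof of Proposition~\ref{prop:tpr}}
We have $\Delta_t^+\le Np_t^++\bar c\,\#\{i:\tau_{i,t}>0\}$ and $\Delta_t^-\ge Np_t^-$. By the law of large numbers, interval $t$ is in the net-zero zone with probability tending to one.

On that event, replace the TCL levels $\tilde p_{i,t}$ of TPR by their community average. This leaves $z_t$ and all EV states unchanged, and raises welfare per household by
\[
U_t\Big(\frac1N\sum_i\tilde p_{i,t}\Big)-\frac1N\sum_iU_t(\tilde p_{i,t}).
\]
This quantity is bounded and converges to $U_t(\E\tilde p_{i,t})-\E U_t(\tilde p_{i,t})$, which is positive by strict concavity. The modified policy has expected welfare at most $W^N$, and the claim follows by bounded convergence. \qed

\begin{thebibliography}{99}
\bibitem{JTZ} M. Jeon, L. Tong, and Q. Zhao, ``Threshold pricing for distributed scheduling of flexible demands in energy communities,'' arXiv:2608.27174, 2026.
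\bibitem{JTZ0} M. Jeon, L. Tong, and Q. Zhao, ``Price-based distributed scheduling of flexible demands in energy communities,'' arXiv:2607.15570, 2026.
\bibitem{AT} A. S. Alahmed and L. Tong, ``Dynamic net metering for energy communities,'' \emph{IEEE Trans. Energy Markets, Policy Regul.}, vol. 2, no. 3, pp. 289--300, 2024.
\bibitem{SKX} R. Singh, P. R. Kumar, and L. Xie, ``Decentralized control via dynamic stochastic prices: The independent system operator problem,'' arXiv:1605.08926, 2016.
\bibitem{XPT} Y. Xu, F. Pan, and L. Tong, ``Dynamic scheduling for charging electric vehicles: A priority rule,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016; arXiv:1602.00372.
\bibitem{HJX} L. Hao, J. Jin, and Y. Xu, ``Laxity differentiated pricing and deadline differentiated threshold scheduling for a public electric vehicle charging station,'' \emph{IEEE Trans. Ind. Informat.}, vol. 18, 2022.
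\bibitem{Jin} J. Jin et al., ``Joint scheduling of deferrable demand and storage with random supply and processing rate limits,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021, doi:10.1109/TAC.2020.3046555.
\bibitem{MRA} K. Mukhi, L. Romao, and A. Abate, ``Exact recourse functions for aggregations of EVs operating in imbalance markets,'' arXiv:2512.19473, 2025.
\bibitem{DLR} C. Derman, G. J. Lieberman, and S. M. Ross, ``A sequential stochastic assignment problem,'' \emph{Manage. Sci.}, vol. 18, no. 7, pp. 349--355, 1972.
\bibitem{Gan} L. Gan, A. Wierman, U. Topcu, N. Chen, and S. H. Low, ``Real-time deferrable load control: Handling the uncertainties of renewable generation,'' in \emph{Proc. 4th Int. Conf. Future Energy Syst.}, 2013, pp. 113--124.
\bibitem{GGY} N. Gast, B. Gaujal, and C. Yan, ``Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality,'' \emph{Math. Oper. Res.}, vol. 49, 2024.
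\bibitem{Mess} F. Messerer, K. Baumg\"artner, S. Lucia, and M. Diehl, ``Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty,'' arXiv:2403.04559, 2024.
\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, ``Generic nondegeneracy in convex optimization,'' \emph{Proc. Amer. Math. Soc.}, vol. 139, 2011.
\bibitem{AB} C. D. Aliprantis and K. C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed. Springer, 2006.
\end{thebibliography}
\end{document}
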